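# A Short Proof that k-Bounded Hyperedge-Replacement Grammars Are Identifiable

Claude

*Autonomous unpublished manuscript*

**Keywords:** hyperedge replacement, finite elasticity, identification in the limit

## Abstract

Costa Florêncio (2009) showed that hyperedge-replacement grammars with a bounded number of occurrences of each terminal generate a class of languages that has finite elasticity and admits a consistent and conservative learner.

We give a direct proof. Finite elasticity follows by choosing a maximal set of rules common to infinitely many grammars and applying the pigeonhole principle once. We also construct the learner explicitly.

## 1. Introduction

This paper simplifies the proof of the main result of (Costa Florêncio, 2009). That result concerns hyperedge-replacement (HR) grammars in which every production contains a terminal and no terminal occurs more than $k$ times.

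Our proof rests on two facts: such grammars have boundedly many rules, and a small hypergraph can only be derived with small rules. It treats all $k$ at once, works on the hypergraphs themselves, and uses no external theorem.

### 1.1. Graph Grammars and Earlier Proofs

The proof in (Costa Florêncio, 2009) decomposes derivation trees and applies unification to settle the case $k=1$ for derivation languages. It then uses the invariance theorem of Kanazawa (1994), which rests on König's lemma, once to reach general $k$ and again to pass from trees to hypergraphs. Learnability is taken from Wright (1989).

The closest earlier work, and the simplest earlier route that we know, is that of Shinohara (1991). He proves finite elasticity for monotonic formal systems with a bounded number of rules, under a hypothesis called bounded finite thickness. The insight that a bound on the number of rules suffices is his, and his more general theorem, combined with our Lemma 1, would give our Proposition 1. His proof is an induction on the number of rules. It distinguishes cases according to when the grammars become reduced with respect to the data, and builds a new elastic sequence from smaller grammars. Proposition 1 could also be obtained from the generalization of Kanazawa's theorem in (Akama, 2011).

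Our contribution is the one-paragraph proof of Proposition 1, which needs no induction, case distinction, reduced grammars or invariance theorem. Its maximal choice is borrowed from a standard proof of the infinite Δ-system lemma (cf. Erdős & Rado, 1960). Lemma 1 adapts the usual argument for non-contracting string grammars. The learner uses two familiar ideas: conjecturing a minimal consistent language (Angluin, 1980), and comparing finitely many candidates on growing finite domains (Kanazawa, 1998).

Shoudai et al. (2026) learn related graph languages with polynomial update time. Their setting differs from ours in requiring membership queries and bounded degree.

## 2. HR Grammars and Their Languages

We use multi-pointed hypergraphs (Habel, 1992), and identify isomorphic ones. A *hypergraph* has finitely many nodes and finitely many labeled hyperedges. Each hyperedge has an *attachment list*, consisting of its source nodes followed by its target nodes. The hypergraph itself has an *external list*, consisting of its begin nodes followed by its end nodes. The *type* of a list is the pair of lengths of its two parts.

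Labels are either *terminals*, drawn from a fixed finite set $T$, or *non-terminals*. We adopt the following convention.

> **(D)** No node is repeated in an external list or in the attachment list of a non-terminal hyperedge.

This is part of the standard definition in (Drewes et al., 1997). Repetitions are not discussed in (Costa Florêncio, 2009). Section 4.2 shows that the result survives bounded repetition and is false with unrestricted repetition.

A *production* $A\to R$ consists of a non-terminal $A$ and a hypergraph $R$. An *axiom* is a hypergraph designated as a starting point. We call both productions and axioms *rules*. A *grammar* is a finite set of rules containing at most one axiom, so every subset of a grammar is a grammar.

### 2.1. Derivations

Let $e$ be a hyperedge of $K$ labeled $A$, whose attachment list has the same type as the external list of $R$. To apply $A\to R$, delete $e$, add a disjoint copy of $R$, and glue the $i$th external node of $R$ to the $i$th attachment node of $e$, for every $i$. The result $K'$ keeps the external list of $K$, and we write $K\Rightarrow K'$.

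By (D), the gluing pairs distinct nodes of $R$ with distinct nodes of $K$. Hence the node sets of $K$ and $R$ both embed in that of $K'$, and $K'$ again satisfies (D).

The language $L(G)$ consists of the hypergraphs without non-terminals that can be derived from the axiom of $G$ by its productions. It is empty if there is no axiom. Clearly $G'\subseteq G$ implies $L(G')\subseteq L(G)$.

## 3. Learnability

A *presentation* of a language is an infinite sequence listing exactly its elements, possibly with repetitions. A *learner* is an algorithm that outputs a hypothesis after each example. It *identifies* a class if, on every presentation of a language in the class, its output is eventually a fixed hypothesis denoting that language (Gold, 1967).

A learner is *consistent* if the language it conjectures always contains the examples seen so far. It is *conservative* if it changes its hypothesis only when an example falls outside the conjectured language.

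As is usual for indexed families, hypotheses are finite names for languages in the class, and membership must be decidable from the name. This is called a class-preserving hypothesis space (Lange et al., 2008).

### 3.1. Finite elasticity

**Definition 1** (Wright, 1989; Motoki et al., 1991). A class has *infinite elasticity* if there are objects $H_0,H_1,\dots$ and languages $L_0,L_1,\dots$ in the class such that
$$H_i\notin L_i\ \text{ for all } i,\qquad H_i\in L_j\ \text{ for all } i<j.$$
Otherwise it has *finite elasticity*.

## 4. Learnable classes

Let $\mathcal G_k$ be the class of grammars in which

- the right-hand side of every production has a terminal hyperedge, and
- each terminal occurs at most $k$ times in all right-hand sides together.

This is the class $\mathcal G_{k\text{-}HR}$ of (Costa Florêncio, 2009). We allow an arbitrary axiom, and place no bound on the number of nodes, non-terminal hyperedges or tentacles in a rule. The class is decidable and closed under taking subsets.

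A grammar in $\mathcal G_k$ has at most $m=k|T|$ productions, hence at most $m+1$ rules. Delete the rules that are used in no derivation of an element of its language. Every remaining non-terminal is then the left-hand side of a production. After renaming, we may therefore assume that all grammars take their non-terminals from one fixed set $N$ of $m$ symbols.

The *size* $|H|$ of a hypergraph is the maximum of its number of nodes, its number of hyperedges, and the lengths of its lists. The size of $A\to R$ is $|R|$. There are finitely many hypergraphs of size at most $n$ over $N\cup T$, and they can be listed effectively. The same therefore holds for the set $U_n$ of all rules of size at most $n$.

**Lemma 1.** *Let $G\in\mathcal G_k$ and $|H|\le n$. Then $H\in L(G)$ if and only if $H\in L(G\cap U_n)$. Moreover, whether $H\in L(G)$ is decidable from $G$ and $H$.*

*Proof.* Suppose that $K\Rightarrow K'$ replaces $e$ by $R$. Then $|K|,|R|\le|K'|$, for the following reasons.

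- The node sets of $K$ and $R$ embed in that of $K'$.
- If $K$ and $R$ have $p$ and $q$ hyperedges, then $p,q\ge1$, and $K'$ has $p+q-1\ge\max(p,q)$ hyperedges.
- Every list of $K$ or $R$ reappears in $K'$, except the two lists that are glued. These have no repetitions, so their length is at most the number of nodes of $K'$.

Thus all rules and all intermediate hypergraphs in a derivation of $H$ have size at most $n$. This gives the equivalence. It also reduces membership to a reachability search among the finitely many hypergraphs of size at most $n$. $\square$

**Proposition 1.** *For every $k$, the class $L(\mathcal G_k)=\{L(G): G\in\mathcal G_k\}$ has finite elasticity.*

*Proof.* Let $G_0,G_1,\dots\in\mathcal G_k$, and suppose that $H_i\in L(G_j)$ whenever $i<j$. We find an $i$ with $H_i\in L(G_i)$.

Call a set of rules *recurrent* if it is contained in $G_j$ for infinitely many $j$. The empty set is recurrent, and recurrent sets have at most $m+1$ elements, so there is a maximal recurrent set $P$. Fix $i$ with $P\subseteq G_i$, and put $n=|H_i|$. There are infinitely many $j>i$ with $P\subseteq G_j$. Since $U_n$ is finite, infinitely many of them give the same set $Q=G_j\cap U_n$. Then $P\cup Q$ is recurrent, so maximality gives $Q\subseteq P\subseteq G_i$. By Lemma 1,
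$$H_i\in L(Q)\subseteq L(G_i).\qquad\square$$

**Corollary 1** (Costa Florêncio, 2009). *For every $k$, the class $L(\mathcal G_k)$ has finite elasticity, and a consistent and conservative learner identifies it from hypergraphs.*

*Proof.* It remains to construct the learner.

*Hypotheses.* Fix an effective enumeration of the hypergraphs over $T$. Order languages lexicographically by their characteristic sequences, with $0<1$, so that a proper subset precedes its superset. A hypothesis is a finite nonempty set $C\subseteq\mathcal G_k$. It denotes the least of the languages $L(G)$ with $G\in C$, which we write $L(C)$. Membership is decidable: to obtain the first $t$ bits of $L(C)$, compute the first $t$ bits of each $L(G)$ and take the least string.

*The learner.* Start with the hypothesis $\{\emptyset\}$, which denotes the empty language. Keep the current hypothesis as long as its language contains each new example. Otherwise, let $D$ be the set of examples seen, let $n$ be their largest size, and output
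$$C(D)=\{G\in\mathcal G_k : G\subseteq U_n,\ D\subseteq L(G)\}.$$
By Lemma 1, this finite set is computable and contains $G_*\cap U_n$, where $G_*$ is a grammar for the target. The learner is consistent and conservative by construction.

*Convergence.* If the hypothesis changed infinitely often, the abandoned languages and the examples refuting them would witness infinite elasticity. So there is a final hypothesis $C$. It is never refuted, and it contains some $G'\subseteq G_*$. Hence
$$L(G')\subseteq L(G_*)\subseteq L(C).$$
Since $L(C)$ is least, $L(G')$ cannot be a proper subset of it. Therefore $L(C)=L(G_*)$. $\square$

### 4.1. Other hypotheses and other data

**Single grammars.** The learner can be made to converge to one grammar in $\mathcal G_k$. At time $t$, output the member of the current $C$ whose first $t$ characteristic bits are least, breaking ties by a fixed effective order on grammars. Eventually $C$ is final and $t$ bits distinguish its finitely many distinct languages. From then on the output is a fixed grammar for the target.

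This variant is computable and consistent. Conservativeness is claimed only for the hypotheses used in Corollary 1. We do not settle whether a computable conservative learner can be confined to single grammars. The statement in (Costa Florêncio, 2009) does not prescribe a hypothesis space.

**Derivation trees.** The same proofs cover the derivation languages of (Costa Florêncio, 2009). A derivation tree displays the axiom and the right-hand sides used, with their non-terminal hyperedges ordered and stripped of their labels. Define its size to be the largest size of a displayed hypergraph.

A tree of size at most $n$ then uses only rules in $U_n$. Membership is decided by trying all assignments of rules of the grammar to the nodes of the tree. So Lemma 1 holds for trees, and the proofs of Proposition 1 and Corollary 1 apply unchanged.

### 4.2. Repeated nodes

This subsection is not needed for the proof above. It explains the role of convention (D). When lists may repeat nodes, gluing means taking the quotient by the equivalence relation that the glued pairs generate. The *excess* of a list is its length minus its number of distinct nodes.

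**Proposition 2.**

*(a) Fix $c$. Corollary 1 remains true if (D) is weakened to require only that the non-terminal attachment lists in rules, and the external lists of right-hand sides, have excess at most $c$. In particular, arbitrary repetitions may be allowed if non-terminals have at most $c$ tentacles.*

*(b) If repetitions are unrestricted, then for $T=\{a\}$ and $k=3$ the class has infinite elasticity and is not identifiable.*

*Proof.* (a) Let $|H|\le n$. Every step adds a terminal hyperedge, so a derivation of $H$ has $t\le n$ steps. In particular, membership is decidable.

Let $R_0,\dots,R_t$ be the copies of the axiom and right-hand sides used, and let $R_x$ have $v_x$ nodes. The nodes of $H$ arise from the disjoint union of these copies by gluing. An edge $xy$ of the derivation tree glues at most $\min(v_x,v_y)+c$ pairs, and each pair lowers the node count by at most one. Fix $z$, and charge each tree edge to its endpoint farther from $z$. This gives
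$$n\ \ge\ \sum_x v_x-\sum_{x\ne z}(v_x+c)\ =\ v_z-ct,$$
so $v_z\le(c+1)n$.

Each list of $R_z$ either survives in $H$ or has length at most $v_z+c$. Each hyperedge of $R_z$ either survives or is replaced, so there are at most $n+t\le 2n$ of them. Hence $|R_z|\le f(n)$, where $f(n)=(c+2)n+c$. The statement of Lemma 1 therefore holds with $U_{f(n)}$ in place of $U_n$. The proofs of Proposition 1 and Corollary 1 go through with the same substitution.

(b) Write $X(y_1,\dots,y_r)$ for a hyperedge labeled $X$ with these source nodes and no target nodes. Let $H_{p,q}$ have two nodes, external list $(u,v)$, $p$ hyperedges $a(u)$ and $q$ hyperedges $a(v)$.

The axiom of $G_n$ has the same nodes and external list, and the single hyperedge $A(u,\dots,u,v)$ with $n$ copies of $u$. There are three productions, each with nodes and external list $x_0,\dots,x_n$:
$$A\to a(x_0)\,A(x_1,\dots,x_n,x_n),\qquad A\to a(x_n)\,A(x_0,\dots,x_n),\qquad A\to a(x_n).$$
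All external nodes are begin nodes.

The last tentacle of $A$ always stays at $v$. The first production puts a terminal hyperedge on $u$ in its first $n$ applications, and on $v$ afterwards. The other two always put one on $v$. Thus
$$L(G_n)=\{H_{p,q}: 0\le p\le n,\ q\ge1\},$$
and the hypergraphs $H_{n+1,1}$ witness infinite elasticity.

The union of this strictly ascending chain is also in the class. It is generated from the axiom $A(u,v)$ by the following productions, each with nodes and external list $x,y$:
$$A\to a(x)\,A(x,y),\qquad A\to a(y)\,A(x,y),\qquad A\to a(y).$$
No class containing an infinite strictly ascending chain together with its union is identifiable from positive data (Gold, 1967; see Kanazawa, 1998). $\square$
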